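# Complete Proof Rules and Computable Runtime Exponents for Regular Incremental Probabilistic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Termination provers for polynomial probabilistic loops check sufficient conditions, and nothing follows when they fail. This paper gives a method with a completeness guarantee. We consider *incremental* loops: each variable is changed by adding a randomly chosen polynomial in the preceding variables, and the guard is a Boolean combination of polynomial inequalities. We assume a decidable *regularity* condition on the leading terms of the guard. The degrees and the number of variables are arbitrary. Let $\theta^*$ be the supremum of all $s$ such that the $s$-th moment of the runtime is finite on every real input. We prove that $\theta^*$ is computable. Hence positive almost sure termination (PAST) on all inputs is decidable for regular incremental loops with $\theta^*\neq1$. The algorithm uses two proof rules with polynomial witnesses, which bound the tail of the runtime from above and from below. We show that there is no gap between the exponents they certify. Neither regularity nor the condition $\theta^*\ne1$ can be dropped: PAST is undecidable for regular loops, and without regularity $\theta^*$ cannot be approximated.

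**Keywords:** Probabilistic Programming · Positive Almost Sure Termination · Martingales · Completeness · Persistence Exponents

## 1 Introduction

*Termination of polynomial loops.* For deterministic loops with triangular, weakly non-linear updates, termination on all real inputs is decidable [12]. Such loops have closed forms, and the dominant term of a closed form determines whether the guard eventually holds.

*Termination of probabilistic loops.* A probabilistic loop is almost surely terminating (AST) if its runtime $T$ is finite with probability one. It is positively almost surely terminating (PAST) if $\mathbb E\,T<\infty$. Both properties are undecidable for general programs [14]. The probabilistic counterparts of triangular loops are the Prob-solvable loops [4]. Moosbrugger, Bartocci, Katoen and Kovács [20] automated their termination analysis in the tool Amber. They require the conditions of martingale proof rules to hold only *eventually*, and their experiments suggest that polynomial witnesses then suffice for most programs. We ask whether there are rules of this kind that provably succeed, for proving PAST and for refuting it.

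```
(a) while y > 0 do          (b) while y > 0 do
      n := n + 1                  x := x ± 1
      y := y ± n^k                y := y ± x^k

(c) while 2x² < n do        (d) while z > x²y² do
      n := n + 1                  x := x ± 1
      x := x ± 1                  y := y + x
                                  z := z + x³y [1/2] z − y²
```
**Fig. 1.** Regular incremental loops. Each ± is an independent fair choice, and $k\ge1$ is fixed.

*Runtime exponents.* The runtimes of loops like those in Figure 1 typically have power-law tails, so PAST depends on an exponent. In (a) and (b) the guard is a martingale, and hence cannot serve as the ranking witness that Amber looks for. Winkler and Kovács [23] developed a dedicated analysis for (a). For $k=1$ it certifies the exponent $1.1189$, while the true value is $3/2$. In (b) and (d), random values enter later updates non-linearly. For (d) we know no formula for the exponent.

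*Our approach.* An incremental loop is a random walk on a nilpotent group. At large scales the walk behaves like a degenerate diffusion, and the guard behaves like a cone. Our witnesses are polynomials that describe *one* change of scale, and they are reused at all sufficiently large scales. Their conditions are sentences of real arithmetic. The main work is to prove that the witnesses exist.

*Main contributions.*

1. Two proof rules for tail bounds, sound for all incremental loops (Section 3).
2. Completeness of the rules under the regularity condition, and the existence of an exact tail exponent (Section 4). The lower bound holds from a state reached after finitely many unguarded iterations.
3. An algorithm that computes $\theta^*$ for every regular incremental loop. It decides PAST on all inputs unless $\theta^*=1$ (Section 5).
4. Undecidability results showing that regularity, the exclusion of the critical value and the unguarded iterations cannot be dropped (Section 6).

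We do not treat updates that multiply a variable by a constant other than $1$, and we give no complexity bound.

## 2 Preliminaries

We use that the first-order theory of the reals is decidable and can express the dimension of semialgebraic sets [5].

### 2.1 Programming Model: Incremental Loops

**Definition 1 (Incremental loop).** An *incremental loop* over $x\in\mathbb R^m$ has the form **while** $\mathcal G$ **do** $x:=f_\omega(x)$, where:

- In each iteration the branch $\omega$ is drawn independently from a finite set, with fixed positive rational probabilities.
- $f_\omega(x)_j=x_j+P_{j,\omega}(x_1,\dots,x_{j-1})$ for rational polynomials $P_{j,\omega}$.
- $\mathcal G$ is a Boolean combination of atoms $G_1>0,\dots,G_l>0$ with rational polynomials $G_i$.

Let $X_n$ be the state after $n$ executions of the body, ignoring the guard. The runtime is $T=\inf\{n:X_n\not\models\mathcal G\}$. A *descendant* of $x$ is a state $x'$ with $\mathbb P_x(X_n=x')>0$ for some $n\ge0$. The *runtime exponent* of the loop is
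$$\theta^*=\sup\{s\ge0:\ \mathbb E_xT^s<\infty\text{ for all }x\in\mathbb R^m\}\in[0,\infty],$$
where $T^0=1$. If $\theta^*>0$, the loop is AST on all inputs. If $\theta^*>1$, it is PAST on all inputs, and if $\theta^*<1$, it is not.

*Remark 1.* A Prob-solvable loop with rational constants is incremental if each variable has coefficient $1$ in its own updates. This covers five of the six programs in Figures 1 and 2 of [20]. Conversely, an incremental loop with guard $G>0$ can be written as a Prob-solvable loop with one extra variable that stores $\omega$.

### 2.2 The Group of a Loop

Give each $x_j$ a positive degree larger than the degrees of all $P_{j,\omega}$. Let $\mathcal V$ be the space of polynomials up to some degree, chosen so that $\mathcal V$ contains all $x_j$ and $G_i$. The operators $A_\omega p=p\circ f_\omega$ act on $\mathcal V$, and $A_\omega-I$ lowers degrees. So does $Z_\omega=\log A_\omega$.

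The entries of $Z_\omega-\mathbb EZ_\omega$ are random variables. Choose an orthonormal basis $\xi_1,\dots,\xi_r$ of their span, with real algebraic values. Then
$$Z_\omega=Z_0+\sum_{i=1}^r\xi_i(\omega)Z_i,\qquad\mathbb E\xi=0,\qquad\operatorname{Cov}\xi=I.$$
The $Z_i$ lower degrees, so they generate a nilpotent Lie algebra.

Let $N$ be the free nilpotent Lie group of the same step (at least $1$) with generators $e_0,\dots,e_r$. We identify $N$ with $\mathbb R^d$ by exponential coordinates in a basis of iterated brackets. Multiplication is then polynomial, and Lebesgue measure is invariant on both sides. We use the following notation.

- The generator $e_0$ has *weight* $2$, the others have weight $1$, and weights add under brackets. Degrees and homogeneity of polynomials on $N$ refer to these weights.
- The *dilation* $\delta_\lambda$ multiplies each coordinate of weight $k$ by $\lambda^k$. It is an automorphism.
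- $t$ is the coordinate of $e_0$. It is a homomorphism to $\mathbb R$. We put $H=\{t=1\}$.
- $\rho(g)$ is the maximum of $|c|^{1/k}$ over the coordinates $c$ of $g$, where $k$ is the weight of $c$. Thus $\rho(\delta_\lambda g)=\lambda\rho(g)$, $\rho\ge\sqrt{|t|}$ and $\rho(gh)=O(\rho(g)+\rho(h))$.

A *step* is an element $\gamma_\omega=\exp(e_0+\sum_i\xi_i(\omega)e_i)$. The *walk* is $g_n=\gamma_{\omega_1}\cdots\gamma_{\omega_n}$, and $t(g_n)=n$.

**Lemma 1 (Representation).** *One can compute polynomials $\Phi_{i,x}(g)$ in $(x,g)$ such that $G_i(X_n)=\Phi_{i,x}(g_n)$ on input $x$. If $x'$ is the descendant of $x$ along steps with product $h$, then $\Phi_{i,x'}(g)=\Phi_{i,x}(hg)$.*

*Proof.* By freeness, $e_i\mapsto Z_i$ defines a polynomial representation $\pi$ of $N$ on $\mathcal V$ with $\pi(\gamma_\omega)=A_\omega$. For $p\in\mathcal V$ we have $p(X_n)=(A_{\omega_1}\cdots A_{\omega_n}p)(x)$. Both claims follow with $\Phi_{i,x}(g)=(\pi(g)G_i)(x)$. ∎

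For a fixed input $x$, we say that $g\in N$ *satisfies the guard* if $\mathcal G$ holds when each $G_i$ is replaced by $\Phi_{i,x}(g)$.

### 2.3 Leading Forms and Regularity

The *leading form* $F_{i,x}$ is the homogeneous part of highest degree of $\Phi_{i,x}$. If $\Phi_{i,x}=0$, we put $F_{i,x}=-1$. Left translation does not change the highest part of a polynomial. So all descendants of $x$ share the tuple $F_x=(F_{1,x},\dots,F_{l,x})$.

Let $F$ be any tuple of $l$ non-zero homogeneous polynomials. An assignment of truth values to the atoms is *compatible* with $g$ if atom $i$ is true whenever $F_i(g)>0$ and false whenever $F_i(g)<0$. Define
$$O_F=\{g:\ t(g)>0,\ \text{every compatible assignment satisfies }\mathcal G\},$$
$$C_F=\{g:\ t(g)\ge0,\ \text{some compatible assignment satisfies }\mathcal G\}.$$
We omit the subscript when $F$ is clear. The set $O$ is open, $C$ is closed, and both are invariant under dilations. The difference $C\setminus O$ lies in the zero set of $tF_1\cdots F_l$.

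**Lemma 2.** *Fix $x$, let $F=F_x$, and let $J\subseteq\{t\ge0\}$ be compact. If $J\subseteq O$, then for large $\lambda$ all points of $\delta_\lambda J$ satisfy the guard. If $J\cap C=\emptyset$, then for large $\lambda$ none does.*

*Proof.* We have $\lambda^{-\deg F_i}\Phi_{i,x}(\delta_\lambda g)\to F_i(g)$ locally uniformly whenever $\Phi_{i,x}\ne0$. So for $g'$ near $g$ and large $\lambda$, the truth values at $\delta_\lambda g'$ are compatible with $g$. Now use compactness. ∎

**Definition 2 (Regularity).** A tuple $F$ is *regular* if its *slit* $\operatorname{int}(C_F)\setminus O_F$ has dimension at most $d-2$. Normalize each $F_{i,x}$ so that its coefficient vector has length one, and let $\mathfrak F$ be the closure of $\{F_x:x\in\mathbb R^m\}$. The *loop* is regular if every $F\in\mathfrak F$ is regular.

The set $\mathfrak F$ is compact and semialgebraic, and regularity is decidable.

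A tuple is regular if $F_1\cdots F_l$ has no repeated irreducible factor other than $t$. Indeed, outside a set of codimension two, at most one $F_i$ vanishes at a point with $t>0$, and it takes both signs nearby. If such a point lies in $\operatorname{int}C$, it lies in $O$.

Regularity excludes thin walls with the guard true on both sides. For a simple random walk $x$, the guards $x^2>0$ and $x^2>1$ have the same leading form, but only the second loop is AST on all real inputs.

### 2.4 The Limiting Diffusion

Let $V_i$ be the left-invariant vector field of $e_i$. It lowers degrees by the weight of $e_i$. Put $L=V_0+\frac12\sum_{i\ge1}V_i^2$, so that $Lt=1$. For every polynomial $v$, Taylor expansion gives, locally uniformly in $g$,
$$\mathbb E\,v(g\cdot\delta_{1/\lambda}\gamma_\omega)-v(g)=\lambda^{-2}Lv(g)+O(\lambda^{-3}).\tag{1}$$
Thus $Lv$ is the dominant part of the martingale expression of $v$, in the terminology of [20].

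Let $B$ be the diffusion with generator $L$ started at the identity. It is the truncated Stratonovich signature of the path $(u,W_u)$, where $W$ is an $r$-dimensional Brownian motion [10]. We use two standard facts.

- **(B1)** $gB$ is the diffusion started at $g$, and $t(gB_u)=t(g)+u$. The processes $(B_{\lambda^2u})_u$ and $(\delta_\lambda B_u)_u$ have the same law. All moments of $\sup_{u\le1}\rho(B_u)$ are finite.
- **(B2)** For $u>0$, $B_u$ has a density on the hyperplane $\{t=u\}$. Hence the law of $yB_u$ is continuous in $y\in H$ in total variation.

Fact (B2) is Hörmander's theorem [13] for the diffusion $\exp(-ue_0)B_u$ on the subgroup $\{t=0\}$. The bracket condition holds because the Lie algebra of this subgroup is the ideal generated by $e_1,\dots,e_r$.

A non-zero homogeneous polynomial does not vanish identically on a hyperplane $\{t=u\}$ with $u>0$. So $C\setminus O$ is a null set in each of these hyperplanes.

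## 3 Proof Rules for Runtime Tails

In this section $s>0$ is rational, and regularity is not assumed.

### 3.1 Upper Bounds

**Definition 3 (Upper certificate).** An *upper certificate of order $s$* for $F$ consists of a rational $R>1$ and a rational polynomial $v$ such that, on $C\cap\{\rho\le R\}$:

1. (Supermartingale) $v>0$ and $Lv<0$.
2. (Inner bound) $v<1$ where $\rho\le1$.
3. (Outer bound) $v>R^{2s}$ where $\rho=R$.

**Theorem 1 (Upper Rule).** *If $F_x$ has an upper certificate of order $s$, then $\mathbb P_x(T>n)\le cn^{-s}$ for some $c$ and all $n\ge1$. For rational $x$, such a $c$ can be computed.*

*Proof.* Call the points $g\cdot\delta_{1/\lambda}\gamma_\omega$ the successors of $g$. By compactness, Lemma 2 and (1), there are $\varepsilon,\lambda_0>0$ such that the following hold for all $\lambda\ge\lambda_0$.

- If $\rho(g)\le R$, then every successor has $\rho\le\rho(g)+\varepsilon$.
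- Let $t(g)\ge0$ and $\rho(g)\le R+\varepsilon$, and let $\delta_\lambda g$ satisfy the guard. Then $v$ is positive at all successors, with expected value at most $v(g)$. Moreover, $v(g)<1$ if $\rho(g)\le1+\varepsilon$, and $v(g)>R^{2s}$ if $\rho(g)\ge R$.

These are first-order conditions, so for rational $x$ we can find $\varepsilon$ and $\lambda_0$ by search.

Let $\sigma_\lambda=\min\{n:\rho(g_n)\ge\lambda\}$. Since $\rho(g_n)\ge\sqrt n$, we have $\sigma_\lambda\le\lceil\lambda^2\rceil$. On the event $T>\sigma_\lambda$, the process $v(\delta_{1/\lambda}g_n)$ is a positive supermartingale from time $\sigma_\lambda$ to time $\min(T,\sigma_{R\lambda})$. It starts below $1$, and it ends above $R^{2s}$ if $T>\sigma_{R\lambda}$. Therefore
$$\mathbb P_x(T>\sigma_{R\lambda})\le R^{-2s}\,\mathbb P_x(T>\sigma_\lambda).$$
Iterating gives $\mathbb P_x(T>n)\le R^{-2sk}$ for $n\ge(R^k\lambda_0)^2$. So $c=(R\lambda_0)^{2s}$ works. ∎

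*Example 1.* For Figure 1(c), $N=\mathbb R^2$ with coordinates $(t,W)$, $L=\partial_t+\frac12\partial_W^2$ and $C=\{2W^2\le t\}$. Take $R=30$ and
$$v=\tfrac14\,(W^4-6W^2t+2.9\,t^2)+10^{-4}(901-t).$$
Then $Lv=-t/20-10^{-4}$. On $C$ we have $\rho=\sqrt t$, and the first bracket lies between $0.15\,t^2$ and $2.9\,t^2$. So $(R,v)$ is an upper certificate of order $3/2$, and the loop is PAST on all inputs.

### 3.2 Lower Bounds

**Definition 4 (Lower certificate).** For a rational $M$ and a rational polynomial $w$, put
$$D=\{1\le t\le4,\ \rho\le M\},\qquad S=\{y\in H:\ \delta_2y\in D,\ w(\delta_2y)\ge0\}.$$
The pair $(M,w)$ is a *lower certificate of order $s$* for $F$ if:

1. (Submartingale) $Lw>0$ on $D$.
2. (Safety) $D\cap\{w\ge0\}\subseteq O\cap\{\rho<M\}$.
3. (Renewal) $w(\delta_2y)<4^sw(y)$ for all $y\in S$.
4. (Start) $w(y)>0$ for some $y\in H\cap D$.

Note that $S$ is a compact subset of $H\cap\{w>0,\ \rho\le M/2\}$.

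**Theorem 2 (Lower Rule).** *If $F_x$ has a lower certificate of order $s$, then some descendant $x'$ of $x$ satisfies $\mathbb P_{x'}(T>n)\ge cn^{-s}$ for some $c>0$ and all $n\ge1$. In particular, $\mathbb E_{x'}T^s=\infty$.*

*Proof.* By Safety, Lemma 2 and (1), there is an integer $n_0$ such that the following hold for all $n\ge n_0$ and $y\in D\cap\{w\ge0\}$:

- $\delta_{\sqrt n}\,y$ satisfies the guard;
- all points $y\cdot\delta_{1/\sqrt n}\gamma_\omega$ have $\rho<M$;
- the expected value of $w$ at these points is at least $w(y)$.

For $t(g)>0$ write $\bar g=\delta_{t(g)^{-1/2}}\,g\in H$. Call $g$ *good* if $n=t(g)$ is an integer, $n\ge n_0$, and $\bar g\in D\cap\{w>0\}$.

Let $g$ be good and put $Y_k=\delta_{1/\sqrt n}(gg_k)$. Stop this process when $w(Y_k)<0$ or $k=3n$. The stopped process stays in $D$, and $w(Y_k)$ is a submartingale. Let $A$ be the event that $w(Y_k)\ge0$ for all $k\le3n$. By Renewal,
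$$w(\bar g)\le\mathbb E[w(Y_{3n});A]\le4^s\,\mathbb E[w(\overline{gg_{3n}});A].$$
On $A$ the guard holds throughout and $\overline{gg_{3n}}\in S$, so $gg_{3n}$ is good again. Put $k_j=(4^j-1)n$. Iteration yields, for $j\ge1$,
$$\mathbb P\big(gg_k\text{ satisfies the guard for all }k\le k_j,\ \ \overline{gg_{k_j}}\in S\big)\ \ge\ 4^{-sj}\,\frac{w(\bar g)}{\max_Dw}.\tag{2}$$

It remains to find a good element that is a product of steps. By Start, some good $g$ exists. By (2), for each $j$ there is a product $h_j$ of $k_j$ steps with $y_j=\overline{gh_j}\in S$. We have
$$\bar h_j=\delta_{(1-4^{-j})^{-1/2}}\big((\delta_{2^{-j}}\bar g)^{-1}y_j\big).$$
So the distance from $\bar h_j$ to $S$ tends to zero, and $h_j$ is good for large $j$. Let $x'$ be the corresponding descendant. The claim follows from Lemma 1 and from (2) applied to $h_j$. ∎

## 4 Completeness of the Proof Rules

We fix a tuple $F$. We attach an exponent to the diffusion killed outside $C$, and show that both rules reach it.

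### 4.1 The Exponent of a Cone

With suprema taken over $g\in C\cap\{\rho\le1\}$, and $\sup\emptyset=0$, define
$$a(R)=\sup_g\mathbb P(gB\text{ reaches }\{\rho\ge R\}\text{ without having left }C),$$
$$b(u)=\sup_g\mathbb P(gB\text{ stays in }C\text{ during }[0,u]).$$

**Lemma 3.** *There is $\theta=\theta(F)\in[0,\infty]$ with*
$$\lim_{R\to\infty}\frac{-\log a(R)}{2\log R}=\lim_{u\to\infty}\frac{-\log b(u)}{\log u}=\theta.$$
*If $\mathbb P(B_1\notin C)>0$, then $\theta>0$.*

*Proof.* The function $a$ is non-increasing. The strong Markov property and scaling give $a(RR')\le a(R)a(R')$ for $R,R'\ge1$. So the first limit exists by Fekete's lemma, and it is positive once $a(R)<1$ for some $R>1$.

Since $\rho\ge\sqrt t$, we have $b(u)\le a(\sqrt u)$. By (B1), for every $\varepsilon>0$ the value $a(u^{1/2+\varepsilon})$ is at most $b(u)$ plus a term that decays faster than any power of $u$. This gives the second limit.

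If $\mathbb P(B_1\notin C)>0$, then for some $M$ the event $\{B_1\notin C,\ \sup_{u\le1}\rho(B_u)<M\}$ has positive probability. This event is open in path space. So its probability for $gB$ is bounded away from zero on some ball $\rho(g)\le\varepsilon$. By scaling, $a(M/\varepsilon)<1$. ∎

### 4.2 Completeness of the Upper Rule

**Theorem 3.** *Every tuple $F$ has upper certificates of all rational orders $0<s<\theta(F)$.*

*Proof.* Choose a rational $R>1$ and a number $\alpha$ with $a(R)<\alpha<R^{-2s}$. Let $C_\varepsilon$ be the closed Euclidean $\varepsilon$-neighbourhood of $C$. Put
$$\varphi_\varepsilon(g)=\mathbb P(gB\text{ reaches }\{\rho\ge R-\varepsilon\}\text{ without having left }C_\varepsilon).$$

We claim that for some $\varepsilon>0$ we have $\varphi_\varepsilon\le\alpha$ within distance $\varepsilon$ of $C\cap\{\rho\le1\}$. Otherwise there are $\varepsilon_j\to0$ and $y_j\to y\in C\cap\{\rho\le1\}$ with $\varphi_{\varepsilon_j}(y_j)>\alpha$. With probability at least $\alpha$, infinitely many of the corresponding events occur. The hitting times involved are at most $R^2+1$, so a subsequence of them converges. Since $C$ is closed, $yB$ then reaches $\{\rho\ge R\}$ without leaving $C$. This contradicts $a(R)<\alpha$.

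Fix this $\varepsilon$. Let $\zeta$ be a smooth probability density on $N$. Choose its support so close to the identity that $|hg-g|\le\varepsilon/2$ and $\rho(hg)\ge\rho(g)-\varepsilon$ whenever $h\in\operatorname{supp}\zeta$ and $\rho(g)\le R$. The function
$$v_0(g)=\int\zeta(h)\,\varphi_\varepsilon(hg)\,dh=\int\zeta(hg^{-1})\,\varphi_\varepsilon(h)\,dh$$
is smooth and non-negative.

Let $g\in C$ with $\rho(g)\le R$. Then $v_0(g)\le\alpha$ if $\rho(g)\le1$, and $v_0(g)=1$ if $\rho(g)=R$. Let $\tau$ be the exit time of $B$ from a small neighbourhood of the identity. All paths $hgB$ with $h\in\operatorname{supp}\zeta$ stay in $C_\varepsilon$ until time $\tau$. The Markov property therefore gives $\mathbb E\varphi_\varepsilon(hgB_{u\wedge\tau})\le\varphi_\varepsilon(hg)$. Integrating over $h$ and applying Dynkin's formula yields $Lv_0(g)\le0$.

Take $\beta$ with $R^{2s}<\beta<1/\alpha$. For small $\eta>0$, the function $\beta v_0+\eta(R^2+1-t)$ satisfies all conditions of Definition 3. They are strict inequalities on compact sets, so a rational polynomial that is sufficiently close in $C^2$ satisfies them too. ∎

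### 4.3 The Boundary of a Regular Cone

The Upper Rule refers to $C$ and the Lower Rule refers to $O$. We show that for regular $F$ the diffusion does not distinguish the two sets.

**Lemma 4.** *Let $\Sigma\subseteq N$ be semialgebraic of dimension at most $d-2$. For every $g$, almost surely $gB_u\notin\Sigma$ for all $u>0$.*

*Proof.* By stratification and countable additivity, we may assume that $\Sigma$ is a compact piece of a smooth submanifold of codimension at least two. The usual logarithmic cut-offs give smooth functions $\chi$ that equal $1$ on $\Sigma$, are supported in a fixed compact set, and make $\int(\chi^2+|\nabla\chi|^2)$ arbitrarily small.

We use the forward-backward decomposition of Lyons and Zheng [15]. Fix $\ell>0$ and consider $Y_u=gB_u$, for $u\le\ell$, under the measure $dg\otimes\mathbb P$. The reversed process is
$$\hat Y_u=Y_{\ell-u}=(gB_\ell)(B_\ell^{-1}B_{\ell-u}).$$
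The second factor is the signature of the reversed path. By right invariance of $dg$, the process $\hat Y$ is the diffusion with generator $L-2V_0$, started from Lebesgue measure.

Let $\mathcal M$ and $\hat{\mathcal M}$ be the martingale parts of $\chi(Y)$ and $\chi(\hat Y)$. Subtracting the two Itô formulas gives
$$2\big(\chi(Y_u)-\chi(Y_0)\big)=\mathcal M_u-(\hat{\mathcal M}_\ell-\hat{\mathcal M}_{\ell-u})+2\int_0^uV_0\chi(Y_{u'})\,du'.$$
By Doob's inequality and the invariance of $dg$,
$$\int\mathbb E\sup_{u\le\ell}\chi(gB_u)^2\,dg\ \le\ c_\ell\int\Big(\chi^2+\sum_{i=0}^r(V_i\chi)^2\Big)dg.$$
The right side can be made arbitrarily small. So from almost every starting point, $\Sigma$ is almost surely never hit.

Now fix any $g$. By Fubini's theorem, for almost every $u>0$ this conclusion holds at almost every point of $\{t=t(g)+u\}$. By (B2) and the Markov property, $gB$ avoids $\Sigma$ after any such time $u$. Let $u$ tend to zero. ∎

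**Lemma 5.** *Let $F$ be regular, $y\in O$ and $u>0$. Almost surely, if $yB$ stays in $C$ during $[0,u]$, then it stays in $O$ during $[0,u]$.*

*Proof.* For each irreducible factor $f$ of $F_1\cdots F_l$, choose a non-zero polynomial $f'=V_if$, with $i\ge1$ if possible. One exists, because $f$ is not constant and the $V_i$ generate all left-invariant fields. As $f'$ has lower degree than $f$, the two are coprime.

Let $\Sigma$ be the union of the slit, the sets $\{f=f'=0\}$, and the common zeros of any two distinct factors. It has dimension at most $d-2$. By Lemma 4, $Y=yB$ avoids $\Sigma$ at positive times.

Let $\tau>0$ be the exit time from $O$. Suppose that $\tau\le u$ and that $Y$ stays in $C$ during $[0,u]$. By (B2) we may assume $\tau<u$. Since $Y_\tau\in C\setminus O$, exactly one factor $f$ vanishes at $Y_\tau$, and $f'(Y_\tau)\ne0$.

In a small neighbourhood of $Y_\tau$, the sign of $f$ determines the signs of all $F_i$. In this neighbourhood $\{f=0\}$ is therefore disjoint from $O$. So just before time $\tau$ the path lies on one side, say $\{f>0\}$, and this side is contained in $O$. The side $\{f<0\}$ is disjoint from $C$. Otherwise the whole neighbourhood would lie in $C$, and $Y_\tau$ would lie in the slit.

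It remains to see that $f(Y)$ takes negative values immediately after $\tau$, which is a contradiction.

- If $f'=V_if$ with $i\ge1$, then $f(Y)$ has locally bounded drift and a non-zero diffusion coefficient at $\tau$. The law of the iterated logarithm applies.
- Otherwise $V_if=0$ for all $i\ge1$, and $f(Y)$ is continuously differentiable with derivative $f'(Y)$. This derivative is non-zero at $\tau$, so $f(Y)$ changes sign. ∎

### 4.4 Completeness of the Lower Rule

We prove a slightly stronger statement, which lets us combine certificates of different orders.

**Theorem 4.** *Let $F$ be regular with $\theta=\theta(F)<\infty$. There is a non-empty set $U\subseteq H$ with the following property. For every rational $s>\theta$ and every non-empty compact $J\subseteq U$, there is a lower certificate of order $s$ with $S\subseteq U$ and $J\subseteq D\cap\{w>0\}$.*

*Proof.* Put $H^+=H\cap O$. For Borel functions on $H$, define $\|\varphi\|_q=\sup|\varphi|/\rho^q$ and
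$$K\varphi(y)=\mathbb E\big[\varphi(\delta_{1/2}(yB_3));\ yB\text{ stays in }C\text{ during }[0,3]\big].$$
By (B2), $K\varphi$ depends only on the restriction of $\varphi$ to $H^+$. We need two properties of $K$.

- **(K1)** If $\varphi$ is bounded, then $K\varphi$ is continuous on $H^+$.
- **(K2)** For $q>0$, $K$ is bounded in $\|\cdot\|_q$. Let $0\le\varphi_n\le\rho^q$ and $\varphi_n\to0$ pointwise on $H^+$. Then $K\varphi_n\to0$ uniformly on bounded sets, and $\limsup_n\|K\varphi_n\|_q\le2^{-q}$.

For (K1), drop the requirement to stay in $C$ before time $\varepsilon$. The resulting function is continuous by (B2). It converges to $K\varphi$ locally uniformly on $H^+$ as $\varepsilon\to0$.

For (K2), set $\varphi_n=0$ outside $H^+$, and let $\bar K\ge K$ be the kernel without killing. By (B1) and (B2), the functions $\bar K\varphi_n$ are equicontinuous on bounded sets. They tend to zero pointwise, hence uniformly on such sets. Moreover,
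$$\frac{\bar K\rho^q(y)}{\rho(y)^q}=2^{-q}\,\mathbb E\,\rho\big(\delta_{1/\rho(y)}y\cdot\delta_{1/\rho(y)}B_3\big)^q$$
is bounded on $H$ and tends to $2^{-q}$ as $\rho(y)\to\infty$. This proves (K2).

*Step 1: a function with $K\varphi\ge\mu\varphi$.* Fix $q$ with $2^{-q}<4^{-\theta}$, and let $\mu$ be the spectral radius of $K$ in $\|\cdot\|_q$. By scaling, $K^k1(y)$ is the probability that $yB$ stays in $C$ until $t=4^k$. Applying the Markov property when the diffusion reaches $H$ gives $b(4^k)\le c\|K^k\|$. So $\mu\ge4^{-\theta}$ by Lemma 3.

For $z>\mu$ put $\psi_z=\sum_{k\ge0}z^{-k}K^k\rho^q$. Then $K\psi_z=z(\psi_z-\rho^q)$. The norms $\|\psi_z\|_q$ are unbounded as $z\downarrow\mu$. Otherwise the monotone limit $\psi_\mu$ would satisfy $\rho^q\le\psi_\mu\le c\rho^q$ and $K\psi_\mu\le\mu(1-1/c)\psi_\mu$, making the spectral radius smaller than $\mu$.

Normalizing along a sequence $z\downarrow\mu$ gives functions $\varphi_n\ge0$ with $\|\varphi_n\|_q=1$ and $\|K\varphi_n-\mu\varphi_n\|_q\to0$. Let $\varphi=1_{H^+}\limsup_n\varphi_n$. By the reverse Fatou lemma,
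$$0\le\varphi\le\rho^q,\qquad K\varphi\ge\mu\varphi.$$
If $\varphi$ were zero, (K2) would give $\mu\le2^{-q}$, which is false. Hence
$$U=\{y\in H^+:K\varphi(y)>0\}$$
is non-empty. This set does not depend on $s$ or $J$.

*Step 2: truncation.* Fix $s$ and $J$. Choose $z$ with $4^{-s}<z<\mu$, put $\Delta=(\mu-z)/2$, and choose $q'>q$ with $2^{-q'}<\Delta$. The set $A_\eta=\{\varphi\ge\eta\rho^{q'}\}$ is a bounded subset of $H^+$, and
$$\varphi-\varphi1_{A_\eta}\ \le\ \eta\,\rho^{q'}1_{\{0<\varphi<\eta\rho^{q'}\}}.$$
The indicator tends to zero pointwise as $\eta\to0$. By (K2) for $q'$, all small $\eta$ satisfy $K(\varphi-\varphi1_{A_\eta})\le\Delta\eta\rho^{q'}$. On $A_\eta$ this is at most $\Delta\varphi$.

Let $A$ consist of the points of $A_\eta$ at distance at least $\varepsilon$ from $H\setminus H^+$. By (K2), for small $\varepsilon$ we have $K(\varphi1_{A_\eta\setminus A})\le\Delta\eta\le\Delta\varphi$ on $A_\eta$. So $\psi=K(\varphi1_A)$ satisfies
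$$\psi\ge z\varphi\ge z\eta\quad\text{on }A.$$
The closure $\bar A$ is a compact subset of $H^+$, and $\psi$ is continuous on $H^+$ by (K1). As $\eta$ and $\varepsilon$ decrease, the open sets $H^+\cap\{\psi>0\}$ increase to $U$. We may therefore also assume that $\psi>0$ on $J$.

*Step 3: smoothing.* The function $\psi$ is positive on the compact set $\bar A\cup J$, and $1/z<4^s$. So there is a smooth $f\ge0$, with compact support in $H^+\cap\{\psi>0\}\subseteq U$, such that $f\ge\psi/z$ on $\bar A\cup J$ and $f<4^s\psi$ on $\operatorname{supp}f$. Then $f\ge\varphi1_A$, and hence
$$Kf\ge\psi>4^{-s}f\quad\text{on }\operatorname{supp}f.$$

Exhaust $O$ by increasing open sets $O_j$ with compact closures in $O$. Define $K_j$ like $K$, with $O_j$ in place of $C$. The functions $K_jf$ are lower semicontinuous. By Lemma 5 they increase to $Kf$ on $H^+$; this is where regularity is used. By compactness, there are $j$ and $\nu>0$ with
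$$K_jf>4^{-s}f+3\nu\quad\text{on }\operatorname{supp}f.\tag{3}$$

*Step 4: the polynomial.* Choose a rational $M$ such that $\Omega=O\cap\{\rho<M\}$ contains $\bar O_j$ and $\delta_2(\operatorname{supp}f)$. Let $\kappa:N\to[0,1]$ be smooth, equal to $0$ on $O_j$, and equal to $1$ outside a compact subset of $\Omega$. For $\ell>0$ and $1\le t(g)\le4$, put
$$w_\ell(g)=\mathbb E\Big[\exp\Big(-\ell\int_0^{4-t(g)}\kappa(gB_u)\,du\Big)\,f\big(\delta_{1/2}(gB_{4-t(g)})\big)\Big].$$
The data are smooth, and $gB_u$ is polynomial in $g$ with coefficients that have all moments. By the Feynman–Kac formula, $w_\ell$ is smooth on $D$ and $Lw_\ell=\ell\kappa w_\ell\ge0$. For $y\in H$ we have $w_\ell(\delta_2y)=f(y)$ and $w_\ell(y)\ge K_jf(y)$.

On the compact set $D\setminus\Omega$, the functions $w_\ell$ decrease to zero as $\ell\to\infty$. Indeed, they vanish there when $t=4$, and otherwise $\kappa=1$ near the starting point. By Dini's theorem we can fix $\ell$ with $w_\ell<\nu/2$ on $D\setminus\Omega$.

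The function $w^\circ=w_\ell-\nu(2-t/4)$ satisfies $Lw^\circ\ge\nu/4$. Approximate it in $C^2$ on the box $D$ by a rational polynomial $w$ with $Lw>0$ and $|w-w^\circ|<\nu/2$. Then:

- $w<0$ on $D\setminus\Omega$, which is Safety.
- $w(\delta_2y)<f(y)$ whenever $y\in H$ and $\delta_2y\in D$. Hence $S\subseteq\operatorname{supp}f\subseteq U$.
- By (3), $w>4^{-s}f$ on $\operatorname{supp}f$. Together with the previous item, this gives Renewal. It also gives Start and $J\subseteq D\cap\{w>0\}$. ∎

### 4.5 The Tail of the Runtime

**Theorem 5 (Tail exponent).** *Let $x$ be an input of an incremental loop, and let $\theta=\theta(F_x)$.*

1. *For every descendant $x'$ of $x$, including $x$, and every $s<\theta$, we have $\mathbb P_{x'}(T>n)=O(n^{-s})$.*
2. *If $F_x$ is regular and $\theta<\infty$, then some descendant $x'$ satisfies $\mathbb P_{x'}(T>n)=n^{-\theta+o(1)}$.*

*Proof.* Part 1 follows from Theorems 1 and 3.

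For part 2, take any certificate $(M_0,w_0)$ provided by Theorem 4, with its set $S_0\subseteq U$. The proof of Theorem 2 gives a product of steps $h$ that is good for $w_0$. Let $x'$ be the corresponding descendant.

Given a rational $s>\theta$, apply Theorem 4 with $J=S_0$ to obtain a certificate $(M,w)$ of order $s$. By (2) for $w_0$, with positive probability the loop started at $x'$ is still running after $k_j$ iterations and $\overline{hg_{k_j}}\in S_0$. For large $j$, such a point $hg_{k_j}$ is good for $w$. Applying (2) for $w$ from there gives $\mathbb P_{x'}(T>n)\ge c_sn^{-s}$. As $x'$ does not depend on $s$, the claim follows. ∎

*Example 2.* The leading forms of the loops in Figure 1 do not depend on the input. Written as functionals of the Brownian path, with $Y=\int W$, they are
$$\text{(a) }\int u^k\,dW,\qquad\text{(b) }\int W_1^k\,dW_2,\qquad\text{(c) }t-2W^2,\qquad\text{(d) }\tfrac12\int(W^3Y-Y^2)\,du-W^2Y^2.$$
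Each has a non-zero linear term in the coordinates of $N$. So each is square-free, and all four loops are regular.

In (a) the form is a Brownian motion run with a clock of order $u^{2k+1}$, which gives $\theta^*=k+\frac12$. In (b), conditioning on $W_1$ gives a clock of order $u^{k+1}$ and $\theta^*=(k+1)/2$. Thus (b) is PAST on all inputs for $k\ge2$.

## 5 Algorithmic Termination Analysis

The conditions in Definitions 3 and 4 are first-order in the coefficients of $F$, and $F_x$ is a semialgebraic function of $x$. So both tests in Algorithm 1 are decidable.

**Algorithm 1: Comparing the runtime exponent with $s$**

> **Input:** an incremental loop and a rational $s>0$
> **Output:** "$\theta^*\ge s$" or "$\theta^*\le s$"
>
> 1. Compute $N$, $L$ and the polynomials $\Phi_{i,x}$.
> 2. For $k=1,2,\dots$, let $\mathcal C_k$ contain the first $k$ pairs of a rational number and a rational polynomial on $N$.
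>    - If for every $x$ some pair in $\mathcal C_k$ is an upper certificate of order $s$ for $F_x$, return "$\theta^*\ge s$".
>    - If for some $x$ some pair in $\mathcal C_k$ is a lower certificate of order $s$ for $F_x$, return "$\theta^*\le s$".

**Theorem 6 (Correctness of Algorithm 1).** *Every answer of Algorithm 1 is correct. If the loop is regular and $s\ne\theta^*$, the algorithm terminates.*

*Proof.* Correctness follows from Theorems 1 and 2.

We first note that the validity of a fixed certificate is an open condition on $F\in\mathfrak F$. The sets $\{(F,g):g\in O_F\}$ and $\{(F,g):g\notin C_F\}$ are open. A lower certificate depends on $F$ only through the requirement that the compact set $D\cap\{w\ge0\}$ lies in $O_F$. An upper certificate requires that $C_F$ misses the compact set of points in $\{\rho\le R\}$ at which one of its inequalities fails.

Let the loop be regular and $s>\theta^*$. By Theorem 5(1), some input $x$ has $\theta(F_x)<s$. By Theorem 4, the second test eventually succeeds.

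Now let $s<\theta^*$, and suppose that some $F\in\mathfrak F$ has $\theta(F)\le s$. Pick a rational $s'$ with $s<s'<\theta^*$. By Theorem 4, $F$ has a lower certificate of order $s'$. By openness it is valid for some $F_x$. Then Theorem 2 gives $\theta^*\le s'$, a contradiction.

Hence, by Theorem 3, every $F\in\mathfrak F$ has an upper certificate of order $s$. By openness and compactness, finitely many certificates cover $\mathfrak F$. So the first test eventually succeeds. ∎

**Corollary 1 (Main result).** *For regular incremental loops, uniformly in the loop:*

1. *$\theta^*$ is computable. That is, both $\{s\in\mathbb Q:s<\theta^*\}$ and $\{s\in\mathbb Q:s>\theta^*\}$ can be enumerated.*
2. *For positive rational $s\ne\theta^*$, it is decidable whether $\mathbb E_xT^s<\infty$ for all $x\in\mathbb R^m$. In particular, PAST on all inputs is decidable when $\theta^*\neq1$.*
3. *If $\theta^*>1$, then $\mathbb E_xT$ can be computed to any precision for every rational input $x$.*

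*Proof.* For part 1, run Algorithm 1 for all positive rational $s$ in parallel. Part 2 follows from part 1. For part 3, find an upper certificate of some order $s>1$ for $F_x$. Theorem 1 then bounds the tail of $\sum_n\mathbb P_x(T>n)$ effectively, and each term is a computable rational number. ∎

## 6 Limits of Automation

### 6.1 The Critical Values

Algorithm 1 leaves AST open when $\theta^*=0$, and PAST when $\theta^*=1$. We show that no algorithm closes these gaps. We use that the existence of an integer root of an integer polynomial is undecidable [17]. Following Richardson [22], we detect integers with trigonometric functions. Here the loop obtains them by testing how well a random path solves an oscillator equation.

**Theorem 7.** *AST and PAST are undecidable for regular incremental loops whose guard is one strict inequality. This holds both on all real inputs and on a given rational input.*

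*Proof.* Let $p$ be a non-constant integer polynomial in $k$ variables, and let $\tilde p(a_0,\dots,a_k)$ be its homogenization. Compute $Q(a)=c_0(1+|a|^2)^{\deg p}$, with an integer $c_0\ge1$, such that
$$|\tilde p(a)-\tilde p(a')|\le Q(a)\|a-a'\|_\infty\quad\text{whenever }\|a-a'\|_\infty\le1.$$

*A functional of paths.* Consider continuous paths $\alpha_i,\beta_i$ on $[0,1]$ that start at $0$, for $0\le i\le k$. Put $a_i=\alpha_i(1)$. Let $y_i''=\beta_i$ with $y_i(0)=y_i'(0)=0$, and put $\Delta_i=\beta_i+a_i^2(y_i-a_0)$. Define
$$\Psi=\tilde p(a)^2+(a_0^2-39)^2+16\,Q(a)^4\sum_{i=0}^k\Big(y_i(1)^2+\int_0^1\Delta_i^2\Big).$$

Suppose that $\Psi\le1$ for some paths. Variation of constants gives
$$y_i(1)=a_0(1-\cos a_i)+\int_0^1\frac{\sin(a_i(1-u))}{a_i}\,\Delta_i(u)\,du,$$
where the kernel is read as $1-u$ if $a_i=0$. The kernel is bounded by $1$, and $6<|a_0|<7$. Hence $1-\cos a_i\le1/(12Q^2)$.

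Since $1-\cos a_i\ge\operatorname{dist}(a_i,2\pi\mathbb Z)^2/5$, there is $n\in\mathbb Z^{k+1}$ with $\|a-2\pi n\|_\infty\le1/Q$ and $n_0=\pm1$. Thus $(2\pi)^{\deg p}|\tilde p(n)|\le2$. So $\tilde p(n)=0$, and $p$ has an integer root.

Conversely, let $(n_1,\dots,n_k)$ be a root. Take $a=2\pi(1,n_1,\dots,n_k)$ and $\beta_i(u)=a_0a_i^2\cos(a_iu)$. These give $\Psi=(4\pi^2-39)^2<\frac12$. Now $\Psi$ is continuous in $(a,\beta)\in\mathbb R^{k+1}\times(L^2)^{k+1}$, and Brownian motion has full support in this space. So for Brownian paths, $\Psi<\frac12$ has positive probability. So does $\Psi>1$, which holds whenever $a_0$ is small.

*The loops.* Let $N$ have step $7$, with one noise generator for each $\alpha_i$ and $\beta_i$, and two more with coordinates $z_1,z_2$. Expand $\int\Delta_i^2$. By the shuffle identity for iterated integrals [10], $\Psi$ is a polynomial function of the signature, which is a point of $H$. Only even weights occur in it.

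Choose a rational $c\in(\frac12,1)$ that is not one of the finitely many critical values of $\Psi$ on $H$. Multiplying monomials by powers of $t$ gives a homogeneous polynomial $F$ of positive degree with $F=\Psi-c$ on $H$.

The state of our loops is $g\in N$. The body is $g:=g\exp(e_0+\sum\xi_ie_i)$, with independent fair signs $\xi_i$. It is incremental when the coordinates are ordered by bracket length. Section 2.2 returns the same group $N$, and $\Phi_x(g)=G(xg)$ for a guard $G>0$.

Let $\mathcal L_1$ have the guard $F+1>0$, and let $\mathcal L_2$ have the guard $z_1z_2(F+1)>0$. Their leading forms are $F$ and $z_1z_2F$ on every input. Outside a set of codimension two, both forms change sign at each zero with $t>0$. So both loops are regular. Let $x_0$ have $z_1=z_2=1$ and all other coordinates zero.

*Case 1: $p$ has no integer root.* For $n\ge1$, the point $\delta_{1/\sqrt n}\,g_n$ is the signature of a piecewise linear path, on which $\Psi>1$. Hence $F(x_0g_n)=F(g_n)\ge0$ for all $n$. On input $x_0$, the loop $\mathcal L_1$ never terminates. The loop $\mathcal L_2$ runs until one of two independent simple random walks hits zero. So $\mathbb P(T>n)$ has order $1/n$, and $\mathcal L_2$ is not PAST.

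*Case 2: $p$ has an integer root.* By Lemma 3, both $\theta(F)$ and $\theta(-F)$ exceed some $s>0$. By Theorem 5(1), $\mathcal L_1$ is AST on all inputs.

Run $\mathcal L_2$ from any descendant of $x_0$. The integers $z_1,z_2$ keep their signs while the loop runs, and therefore so does $F+1$. These three processes are independent. The probabilities that they keep their signs for $n$ iterations are $O(n^{-1/2})$, $O(n^{-1/2})$ and $O(n^{-s})$. By Theorem 5(2), $\theta(z_1z_2F)\ge1+s$. By Theorem 5(1), $\mathcal L_2$ is PAST on all inputs. ∎

### 6.2 Regularity and Descendants

Without regularity, or for the runtime from one fixed input, even approximation is impossible.

**Proposition 1.**

1. *No algorithm separates incremental loops with $\theta^*=0$ from those with $\theta^*\ge2$.*
2. *For regular incremental loops on a given input, no algorithm separates non-AST from exponentially decaying runtime tails.*

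*Proof.* Let $p$ be an integer polynomial in $k$ variables.

For part 1, take variables $a_1,\dots,a_k$ that never change, put $a_0=0$, and take independent simple random walks $z_1,\dots,z_4$. The guard states that $p(a_1,\dots,a_k)=0$ and that no $z_j$ lies in an open interval $(a_i,a_i+1)$, for $0\le i\le k$. If $p$ has an integer root, some integer input never terminates. Otherwise, every input that satisfies the guard has some $a_i\notin\mathbb Z$. Then each lattice $z_j+\mathbb Z$ meets $(0,1)$ or $(a_i,a_i+1)$. Each walk avoids such a site for $n$ steps with probability $O(n^{-1/2})$, so $\theta^*\ge2$.

For part 2, let the $a_i$ take independent uniform steps in $\{-1,0,1\}$, and let $z:=z+1\ [2/3]\ z-1$. Start at the origin, with the guard $(z-1)^2>0\lor p(a)=0$. The first atom has leading form $t^2/9$, so $O=\{t>0\}$ and the loop is regular. If $p$ has no integer root, $T$ is the hitting time of $z=1$, which has exponential tails. If $p$ has an integer root, then with positive probability $z$ visits $1$ exactly once, at a time when $a$ is that root. ∎

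## 7 Related Work

*Proof rules for probabilistic termination.* Martingale rules for PAST, AST and non-termination appear in [7], [18] and [8]. Relatively complete proof systems exist for general programs [16], but their conditions are not decidable. Our starting point is [20]. From it we take the use of polynomial witnesses whose conditions hold only eventually, and the device of running the body for a while without the guard. On a single scale, an upper certificate is a stochastic barrier certificate in the sense of [21]. Bounding passage-time moments by super- and submartingales is classical [1]. What we add is that one polynomial of each kind, reused across scales, comes arbitrarily close to the true exponent of a regular tuple.

*Decidable classes.* AST and PAST are decidable for loops with constant increments and one linear guard [11]. PAST on all inputs is decidable for loops with linear guards and two commuting diagonalizable linear updates [19]. The latter class is incomparable with ours. Winkler and Kovács [23] give a sufficient condition for PAST of walks whose steps are polynomials in the loop counter. None of these works allows unbounded random values to enter later updates non-linearly.

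*Persistence exponents.* Sharper asymptotics than Theorem 5 are known for particular processes. These include random walks in cones [24], sums of independent non-identical steps [9], and integrated random walks [2]. The exponent of Figure 1(a) also follows from [9]. Aurzada, Mukherjee and Zeitouni [3] identify persistence exponents of Markov chains with spectral radii of killed kernels, without assuming irreducibility. They also point out the use of weighted norms. Step 1 of Theorem 4 follows this approach. Giving the drift weight two is standard in limit theorems on nilpotent groups; see [6]. We know of no earlier result on the existence or computability of the exponent in the generality of Theorem 5 and Corollary 1.

## 8 Conclusion

For regular incremental loops, polynomial witnesses determine the runtime exponent. This gives a procedure that decides PAST on all inputs, and the finiteness of any other rational moment, except at the exponent itself. Section 6 shows that neither this exception nor regularity can simply be dropped.

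Algorithm 1 is an exhaustive search, and we have not implemented it. For fixed $R$ and $F$, the conditions on an upper certificate are linear in $v$, which suggests using semidefinite programming. The main open question is whether the completeness theorem extends to Prob-solvable loops with contracting or expanding variables.
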